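\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\bW}{\mathbf W}
\newcommand{\bU}{\mathbf U}
\newcommand{\bP}{\mathbf P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\oU}{\overline U}
\newcommand{\ou}{\overline u}
\newcommand{\ov}{\overline v}
\newcommand{\re}{\operatorname{Re}}
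\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title[Boundary stabilization through one species]
{Boundary Stabilization of the Gray-Scott System through One Species and Analyticity of the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93D15, 93B52, 35K57, 35R35, 35B60}
\keywords{Gray-Scott system, boundary feedback, Fattorini-Hautus criterion, unique continuation, free boundary, quadratic obstruction}

\begin{document}

\begin{abstract}
We consider the Gray-Scott system with no-flux boundary conditions, controlled only by the flux of one species through an open part $\Gamma$ of the boundary. On a planar $C^{1,\vartheta}$ domain, suppose that $\Gamma$ contains a single point where the boundary is not real analytic. Then, for all positive reaction and diffusion constants, every steady state other than $(0,1)^\top$ is locally exponentially stabilizable at any rate by a finite-dimensional linear feedback. On smooth domains of dimension $d\ge3$ the same holds if the non-analytic points of $\Gamma$ form a set of Hausdorff dimension greater than $d-2$. For smooth domains with $\Gamma$ nowhere analytic, we also stabilize bounded, uniformly positive, time-dependent solutions. The geometric assumption cannot be dropped. In every dimension we exhibit reaction constants, a ball, a positive steady state and initial data arbitrarily close to it, such that no boundary control on the autocatalytic species, of any size, keeps the solution near that state. The positive results come from treating an unobservable mode as a solution of a free boundary problem.
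\end{abstract}

\maketitle

\section{Introduction}

Many patterns of a reaction-diffusion system are unstable and can be maintained only by feedback. The accessible part of a reactor is usually its wall, and often only one substance can be supplied or withdrawn there. The other substance must then be steered indirectly, through a reaction that takes place in the interior. In this article we show that the success of such a strategy depends on whether the wall is real analytic, and that a lack of analyticity helps.

\subsection{The Gray-Scott system and its steady states}
Let $\Om\subset\R^d$ be a bounded connected open set with outer normal $\nu$, and let $D_u,D_v,A,B>0$. The Gray-Scott system \cite{GS84} for the concentrations $U=(u,v)^\top$ is
\begin{equation}\label{eq:GS}
\partial_tU=D\Delta U+F(U),\qquad
D=\begin{pmatrix}D_u&0\\0&D_v\end{pmatrix},\quad
F(U)=\binom{u^2v-Au}{-u^2v+B(1-v)}.
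\end{equation}
In the absence of control we impose $\partial_\nu U=0$.

\begin{definition}
A steady state is a weak solution $\oU=(\ou,\ov)^\top\in H^1(\Om)^2\cap L^\infty(\Om)^2$ of $D\Delta\oU+F(\oU)=0$, $\partial_\nu\oU=0$. It is nontrivial if $\oU\ne(0,1)^\top$.
\end{definition}

\subsection{The control problem}
Patel and Biswas \cite{PB26} proved, for $d\le3$ and $D_u=D_v=1$, that every nontrivial steady state can be locally stabilized at any rate by a finite-dimensional feedback acting on one species in an arbitrary interior open set. They asked whether boundary feedback on one species can achieve the same. We therefore fix a nonempty relatively open set $\Gamma\subset\partial\Om$ and a vector $e\in\{(1,0)^\top,(0,1)^\top\}$, and supplement \eqref{eq:GS} with
\begin{equation}\label{eq:BC}
D\partial_\nu U=\mathds 1_\Gamma\,h\,e\quad\text{on }(0,\infty)\times\partial\Om,\qquad U(0)=U_0 .
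\end{equation}
The control $h$ is a scalar function.

Let $\Sigma$ be the set of boundary points having no neighborhood in which $\partial\Om$ is a real-analytic hypersurface. We use one of the following hypotheses.
\begin{itemize}
\item[(H1)] $d=2$, $\partial\Om$ is of class $C^{1,\vartheta}$ for some $\vartheta\in(0,1)$, and $\Gamma\cap\Sigma\neq\varnothing$.
\item[(H2)] $d\ge3$, $\partial\Om$ is of class $C^\infty$, and $\Gamma\cap\Sigma$ has Hausdorff dimension greater than $d-2$.
\end{itemize}
For example, (H1) holds if $\Om$ is a stadium and $\Gamma$ is an arbitrarily short arc around a point where a straight side meets a semicircle.

\begin{theorem}[Stabilization of steady states]\label{thm:main}
Assume {\rm(H1)} or {\rm(H2)}. Let $D_u,D_v,A,B>0$ and the controlled species be arbitrary, let $\oU$ be a nontrivial steady state, and let $\gamma>0$. There exist $\psi_1,\dots,\psi_m\in L^\infty(\Gamma)$, $k_1,\dots,k_m\in L^2(\Om)^2$ and $\rho,C>0$ with the following property. If $\norm{U_0-\oU}_\infty<\rho$, then \eqref{eq:GS}--\eqref{eq:BC} with
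\begin{equation}\label{eq:feedback}
h(t)=\sum_{j=1}^m\ip{U(t)-\oU}{k_j}\,\psi_j
\end{equation}
has a unique bounded global weak solution, and
\begin{equation}\label{eq:decay}
\norm{U(t)-\oU}_\infty\le Ce^{-\gamma t}\norm{U_0-\oU}_\infty,\qquad t\ge0 .
\end{equation}
\end{theorem}

If $\Gamma$ is nowhere analytic, the target may depend on time, and need not be periodic.

\begin{theorem}[Stabilization of trajectories]\label{thm:traj}
Let $d\ge2$, let $\partial\Om$ be of class $C^\infty$, and assume $\Gamma\subset\Sigma$. Let $\oU$ be a bounded smooth solution of the uncontrolled system on $[0,\infty)\times\overline\Om$ with $\inf\ou>0$ and $\inf\ov>0$. For either controlled species and every $\gamma>0$ there exist $\psi_1,\dots,\psi_m\in C_c^\infty(\Gamma)$, $k_1,\dots,k_m\in L^\infty(0,\infty;L^2(\Om)^2)$ and $\rho,C>0$ such that the sampled feedback
\[
h(t)=\sum_{j=1}^m\ip{U(n)-\oU(n)}{k_j(t)}\,\psi_j,\qquad n\le t<n+1,\quad n=0,1,\dots,
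\]
gives $\norm{U(t)-\oU(t)}_\infty\le Ce^{-\gamma t}\norm{U_0-\oU(0)}_\infty$ for all $t\ge0$ whenever $\norm{U_0-\oU(0)}_\infty<\rho$.
\end{theorem}

Without an assumption on the boundary, the question of \cite{PB26} has a negative answer. The failure persists for nonlinear, infinite-dimensional or open-loop controls acting on the whole boundary.

\begin{theorem}[Failure on a ball]\label{thm:ball}
Let $d\ge1$ and $D_u=D_v=1$. There exist $A,B>0$, a ball $\Om\subset\R^d$, a positive constant steady state $\oU$, a nonzero $\Phi\in C^\infty(\overline\Om;\R^2)$ and $\delta,C>0$ with the following property. Let $U\in C([0,\infty);L^2(\Om)^2)$ be a bounded weak solution of \eqref{eq:GS} with $\partial_\nu v=0$, no boundary condition being imposed on $u$. If $\norm{U(t)-\oU}_\infty\le\delta$ for all $t\ge0$, then
\[
\ip{U(0)-\oU}{\Phi}\le C\norm{U(0)-\oU}_2^2 .
\]
In particular, for all small $\rho>0$, no boundary control on $u$ keeps the solution starting from $\oU+\rho\Phi$ within distance $\delta$ of $\oU$.
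\end{theorem}

Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT10} discovered that, for linear parabolic systems on an interval, resonances between eigenvalues can destroy boundary controllability while internal controllability survives. In higher dimensions, the results with one boundary control that we know of use special structure. They concern triangular systems or nonresonant constant couplings \cite{KT10,Oli14}, product domains \cite{BBGO14,BO24,Oli14}, or particular couplings under the geometric control condition \cite{AL13}. The linearization at a nonconstant pattern has, in general, none of these features. Controllability of a nonlocal Gray-Scott model by moving interior controls is studied in \cite{HL20}.

As in \cite{BT14,PB26}, stabilization follows from the Fattorini-Hautus condition, and this reduction is standard. The difficulty is to verify the condition. Suppose the first component of an adjoint eigenfunction $(p,q)^\top$ vanishes on $\Gamma$. Then $p=\partial_\nu p=\partial_\nu q=0$ there, which is one condition short of full Cauchy data, so the usual unique continuation theorems do not apply. It is, however, one condition more than a boundary value problem needs. We regard the steady state, the eigenfunction and $\Gamma$ together as a solution of a free boundary problem, and prove that $\Gamma$ is analytic wherever $q\ne0$. In the plane we prove that it is analytic at the zeros of $q$ as well, whatever their order. These statements hold for general analytic kinetics with nonvanishing coupling. For linear systems on smooth planar domains they yield a necessary and sufficient condition on $\Gamma$ (Proposition~\ref{prop:iff}).

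The principle that an overdetermined eigenvalue problem forces an analytic boundary is due to Williams \cite{Wil81}, for the Pompeiu problem. It was applied to non-scattering media in \cite{CV23,SS21}, at points where the incident wave does not vanish. Boundary corners were used to prove unique continuation for a fluid-structure control problem in \cite{OP09}. Where $q\neq0$ we use the partial hodograph transform of \cite{KN77,KNS78} and the parameter trick of \cite{Ang90,EPS03}. At the zeros of $q$ this transform degenerates, and we adapt Lewy's reflection method \cite{Lew59}, which here leads to a singular Volterra equation. Theorem~\ref{thm:ball} starts from a resonance of the type found in \cite{FGT10}. We then show that the quadratic drift of the lost mode has a sign. This idea underlies the small-time obstructions of \cite{BM20,CKN24}; here it is needed on an infinite time interval and for every boundary input.

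\subsection{Perturbation system and abstract formulation}
The difference $Y=U-\oU$ satisfies
\begin{equation}\label{eq:perturb}
\partial_tY=D\Delta Y+F'(\oU)Y+\cN(Y),\qquad D\partial_\nu Y=\mathds 1_\Gamma he,
\end{equation}
where
\begin{equation}\label{eq:jacobian}
F'(\oU)=\begin{pmatrix}2\ou\,\ov-A&\ou^2\\-2\ou\,\ov&-\ou^2-B\end{pmatrix}.
\end{equation}
The remainder satisfies $\cN(0)=0$ and
\begin{equation}\label{eq:N}
|\cN(Y_1)-\cN(Y_2)|\le C(|Y_1|+|Y_2|)\,|Y_1-Y_2|\qquad\text{for }|Y_1|,|Y_2|\le1 .
\end{equation}
For a steady state we set $\cG=D\Delta_N+F'(\oU)$ on $L^2(\Om)^2$, where $\Delta_N$ is the Neumann Laplacian. Its adjoint is $\cG^*=D\Delta_N+F'(\oU)^\top$.

\subsection{Organization of the paper}
Section~\ref{sec:setting} lists the standard tools. Section~\ref{sec:linear} contains the two analyticity theorems and the linear feedback. Theorems~\ref{thm:main} and~\ref{thm:traj} are proved in Section~\ref{sec:nonlinear}, and Theorem~\ref{thm:ball} in Section~\ref{sec:ball}. Sections~\ref{sec:consequences} and~\ref{sec:conclusion} give consequences and remaining questions.

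\section{Functional setting and notation}\label{sec:setting}

We write $\norm\cdot_p$ for $L^p$ norms and $\ip\cdot\cdot$ for the inner product of $L^2(\Om)^2$. Spaces are complexified in spectral arguments.

On a bounded connected Lipschitz domain, the Neumann heat kernel is continuous and positive on $\overline\Om\times\overline\Om$ and satisfies Gaussian bounds on bounded time intervals \cite{GSC11}. In particular its integral over $\partial\Om$ is $O(t^{-1/2})$. Let $M,f,g$ be bounded. By Duhamel's formula, the weak solution of $\partial_tY=D\Delta Y+MY+f$, $D\partial_\nu Y=g$, $Y(0)=Y_0$ satisfies
\begin{equation}\label{eq:Linfty}
\norm{Y(t)}_\infty\le C_T\big(\min\{\norm{Y_0}_\infty,t^{-d/4}\norm{Y_0}_2\}+\norm f_\infty+\norm g_\infty\big),\qquad0<t\le T .
\end{equation}
The same bounds show that steady states and generalized eigenfunctions of $\cG^*$ belong to $C(\overline\Om)^2$.

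We use three classical unique continuation results. They hold for vector-valued functions, since the underlying weighted estimates can be summed over the components.
\begin{itemize}
\item[(U1)] Let $\Delta_g$ be the Laplacian of a Lipschitz metric on a connected open set. If $P\in H^2_{\rm loc}$ satisfies $|\Delta_gP|\le C|P|$ and vanishes to infinite order at a point, then $P\equiv0$ \cite{AKS62}.
\item[(U2)] Let $P\not\equiv0$ be of class $C^2$ in a disc centered at $0\in\C$, with $|\Delta P|\le C|P|$. Then $P=H+o(|z|^k)$ for a nonzero homogeneous harmonic polynomial $H$ of some degree $k\ge0$. If $k\ge1$, then also $\nabla P=\nabla H+o(|z|^{k-1})$ \cite{HW53}.
\item[(U3)] Let $\mathcal O$ be open and connected. If $P\in L^2_{\rm loc}(I;H^2_{\rm loc}(\mathcal O))$ satisfies $|\partial_tP+D\Delta P|\le C|P|$ and vanishes on $I\times\mathcal O'$ for a nonempty open $\mathcal O'\subset\mathcal O$, then $P\equiv0$ \cite{SS87}.
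\end{itemize}

\section{Boundary stabilization of the linearized system}\label{sec:linear}

\begin{lemma}\label{lem:positive}
Both components of a nontrivial steady state are positive on $\overline\Om$.
\end{lemma}
\begin{proof}
Since $-D_v\Delta\ov+(B+\ou^2)\ov=B$, the maximum principle gives $\ov\ge B/(B+\norm{\ou}_\infty^2)$. Next, $\ou=(A-D_u\Delta_N)^{-1}(\ou^2\ov)$. By positivity of the heat kernel, either $\ou>0$ on $\overline\Om$ or $\ou\equiv0$. In the second case $\ov\equiv1$.
\end{proof}

\subsection{Analyticity at nondegenerate points}
The next theorem allows forward and backward equations in the same system, because it will be applied to a trajectory together with an adjoint state.

\begin{theorem}\label{thm:hodograph}
Let $d\ge2$, let $\partial\Om$ be $C^\infty$ near $x_0\in\partial\Om$, and let $\epsilon_1,\dots,\epsilon_n\in\R\setminus\{0\}$. Let $W=(W_1,\dots,W_n)$ be real and smooth up to the boundary near $(t_0,x_0)$, and suppose that, near this point,
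\[
\Delta W_j-\epsilon_j\partial_tW_j=G_j(x,W)\ \text{ in }\Om,\qquad
\partial_\nu W=0\ \text{ and }\ W_1=0\ \text{ on }\partial\Om,
\]
with $G$ real analytic. If $G_1(x_0,W(t_0,x_0))\ne0$, then $x_0\notin\Sigma$.
\end{theorem}

\begin{proof}
We may assume that $(t_0,x_0)=(0,0)$ and that the inner normal at $0$ is the $d$-th coordinate vector. Multiplying $W_1$ by a constant, we also assume $G_1=1$ at this point. Write $x=(x',x_d)$.

\emph{Step 1: hodograph transform.} Put $\sigma=\partial_dW_1$. On the boundary $W_1$, $\nabla W_1$ and $\partial_tW_1$ vanish, so $\nabla^2W_1=G_1\,\nu\otimes\nu$ there. Hence
\begin{equation}\label{eq:sigma}
\sigma=0,\qquad\nabla\sigma=G_1\nu_d\,\nu,\qquad|\nabla\sigma|^2=G_1\partial_d\sigma\qquad\text{on }\partial\Om .
\end{equation}
In the interior, $\Delta\sigma-\epsilon_1\partial_t\sigma=g$, where $g=\partial_{x_d}G_1+\partial_WG_1\cdot\partial_dW$.

Since $\partial_d\sigma(0,0)=1$, the map $(t,x)\mapsto(t,\xi)=(t,x',\sigma(t,x))$ is a local diffeomorphism taking $\Om$ to $\{\xi_d>0\}$. Write its inverse as $x_d=\psi(t,\xi)$, and let $w_j(t,\xi)=W_j(t,x)$. Then
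\[
\nabla\sigma=\frac{(-\nabla'\psi,1)}{\partial_d\psi},\qquad\partial_t\sigma=-\frac{\partial_t\psi}{\partial_d\psi}.
\]
The coefficients $a^{il}=\nabla\xi_i\cdot\nabla\xi_l$ are thus analytic functions of $\nabla\psi$, equal to $\delta_{il}$ at the origin. Also $g$ is an analytic function of $(\xi',\psi,w,\nabla\psi,\nabla w)$. The chain rule, applied to $x_d$ and to $W_j$, gives
\begin{equation}\label{eq:hod1}
\begin{aligned}
a^{il}\partial_{il}\psi-\epsilon_1\partial_t\psi+g\,\partial_d\psi&=0,\\
a^{il}\partial_{il}w_j-\epsilon_j\partial_tw_j+\Big(g+(\epsilon_j-\epsilon_1)\frac{\partial_t\psi}{\partial_d\psi}\Big)\partial_dw_j&=G_j .
\end{aligned}
\end{equation}
The last identity in \eqref{eq:sigma} and the Neumann conditions $\nabla\sigma\cdot\nabla W_j=0$ become
\begin{equation}\label{eq:hod2}
G_1\partial_d\psi=1+|\nabla'\psi|^2,\qquad
(1+|\nabla'\psi|^2)\,\partial_dw_j=\partial_d\psi\,\nabla'\psi\cdot\nabla'w_j\qquad\text{on }\xi_d=0 .
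\end{equation}
We write \eqref{eq:hod1}--\eqref{eq:hod2} as $\mathcal P_0(V)=0$, with $V=(\psi,w)$.

\emph{Step 2: the linearization has a left inverse.} Let $\mathcal H^s$ be the $L^2$ Sobolev space with $s$ derivatives in space and $s/2$ in time. Fix an even $s$ so large that $\mathcal H^s(\R\times\R^d_+)$ and $\mathcal H^{s+1/2}(\R\times\R^{d-1})$ are Banach algebras of continuous functions, and let $\mathcal Y$ be the product of $n+1$ copies of each. Let $\mathcal X_\delta$ be the closed subspace of $\mathcal H^{s+2}(\R\times\R^d_+)^{n+1}$ of functions supported in $\{|t|+|\xi|\le\delta\}$.

Let $L$ be the linearization of $\mathcal P_0$ at $V$, acting on $Z=(Z_0,\dots,Z_n)$. At the origin $\nabla'\psi=0$, $\partial_d\psi=1$ and $\partial_dw_j=0$. The principal part of $L$ frozen there therefore consists of the pairs of interior and boundary operators
\[
\big((\Delta-\epsilon_1\partial_t)Z_0,\ \partial_dZ_0\big),\qquad
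\big((\Delta-\epsilon_j\partial_t)Z_j,\ \partial_dZ_j-\nabla'w_j(0)\cdot\nabla'Z_0\big).
\]
This system is triangular. We apply the Neumann estimate for the heat equation \cite{LM72},
\[
\norm Z_{\mathcal H^{s+2}}\le C\big(\norm{(\Delta-\epsilon\partial_t)Z}_{\mathcal H^s}+\norm{\partial_dZ|_{\xi_d=0}}_{\mathcal H^{s+1/2}}+\norm Z_2\big),
\]
first to $Z_0$ and then to each $Z_j$. For compactly supported functions it holds for both signs of $\epsilon$, by time reversal. By continuity of the coefficients and interpolation, there are $\delta_0,C>0$ such that
\[
\norm Z_{\mathcal H^{s+2}}\le C(\norm{LZ}_{\mathcal Y}+\norm Z_2),\qquad Z\in\mathcal X_{\delta_0}.
\]
On $\mathcal X_\delta$ with $\delta$ small, Poincar\'e's inequality absorbs the last term. Thus $L:\mathcal X_\delta\to\mathcal Y$ is injective with closed range. Since $\mathcal Y$ is a Hilbert space, $L$ has a bounded left inverse $L^\dagger$.

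\emph{Step 3: analytic dependence on translations.} Choose a smooth cutoff $\chi$ supported in $\{|t|+|\xi|<\delta\}$ with $\chi(0,0)=1$. For small $a\in\R^{d-1}$ let
\[
T_a(t,\xi)=(t,\xi'+\chi(t,\xi)a,\xi_d),\qquad
\mathcal P(a,Z)=\big[\mathcal P_0\big((V+Z)\circ T_a^{-1}\big)\big]\circ T_a .
\]
By the chain rule, $\mathcal P(a,Z)$ is an analytic function of $a$, $\xi$, and derivatives of $\chi$ and $V+Z$, all evaluated at the same point. By the algebra property, $\mathcal P$ is an analytic map from a neighborhood of $0$ in $\R^{d-1}\times\mathcal X_\delta$ to $\mathcal Y$. Moreover $\partial_Z(L^\dagger\mathcal P)(0,0)$ is the identity. By the analytic implicit function theorem, the unique small solution of $L^\dagger\mathcal P(a,Z)=0$ is analytic in $a$.

The function $Z=V\circ T_a-V$ is such a solution, because $V$ is smooth and $\mathcal P_0(V)=0$. Evaluating its first component at the origin shows that $a\mapsto\psi(0,a,0)$ is analytic. The boundary is the graph of this function.
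\end{proof}

\subsection{Analyticity at all points in the plane}
We now consider stationary systems of the form
\begin{equation}\label{eq:UP}
\Delta U=G(x,U),\quad\Delta P=M(x,U)P\ \text{ in }\Om,\qquad
\partial_\nu U=0,\quad\partial_\nu P=0\ \text{ on }\partial\Om .
\end{equation}
Here $U$ takes values in $\R^N$ and $P=(p,q)^\top$ in $\C^2$. The functions $G$ and $M$ are real analytic, and $M$ may have complex entries. Solutions are understood to be of class $H^1$ and continuous up to the boundary.

\begin{theorem}\label{thm:planar}
Let $d=2$ and let $\partial\Om$ be of class $C^{1,\vartheta}$. Suppose that \eqref{eq:UP} holds near $x_0\in\partial\Om$, that $p=0$ on $\partial\Om$ near $x_0$, and that $M_{12}(x_0,U(x_0))\ne0$. If $P$ does not vanish identically near $x_0$, then $x_0\notin\Sigma$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\C$ and take $x_0=0$. Let $\DD_r^\pm=\{|z|\le r,\ \pm\im z\ge0\}$. For a compact set $E$, let $\cA(E)$ be the space of continuous functions on $E$ that are holomorphic in its interior, with the supremum norm. Integrals are taken along segments.

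By the Kellogg-Warschawski theorem \cite{Pom92}, a closed upper half-disc is mapped conformally onto a neighborhood of $0$ in $\overline\Om$ by a function $f$ with $f(0)=0$, which sends the diameter into $\partial\Om$ and whose derivative is H\"older continuous and nowhere zero. It suffices to extend $f$ holomorphically across $0$.

Put $g(\zeta)=\overline{f(\bar\zeta)}$ and $W=(U,P)\circ f$. We keep the letters $U,P$ for the components of $W$. Then
\begin{equation}\label{eq:conformal}
W_{z\bar z}=f'(z)g'(\bar z)\,\cF(f(z),g(\bar z),W),
\end{equation}
where $\cF(X,Y,U,P)$ is $\frac14(G,MP)$ evaluated at $x=(\frac{X+Y}2,\frac{X-Y}{2i})$. The function $\cF$ is holomorphic near $(0,0,W(0))$. The Neumann condition is conformally invariant, so the even extension of $W$ has bounded Laplacian. It is therefore $C^1$, and then $C^2$ by Schauder's estimates.

\emph{Step 1: complexification.} For $\bW\in\cA(\DD_r^+\times\DD_r^-)$ with values near $W(0)$, abbreviate $\cF(s,t)=\cF(f(s),g(t),\bW(s,t))$ and set
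\[
\cI\bW(z,\zeta)=\int_0^z\!\!\int_0^\zeta f'(s)g'(t)\cF(s,t)\,dt\,ds .
\]
If $w$ is Lipschitz on $\DD_r^+$, the harmonic function with the same boundary values has the form $h_1(z)+h_2(\bar z)$, with $h_1\in\cA(\DD_r^+)$ and $h_2\in\cA(\DD_r^-)$. This follows from Privalov's theorem on conjugate functions, since the conformal map of a disc onto a half-disc is H\"older continuous. Put $\mathcal Ew(z,\zeta)=h_1(z)+h_2(\zeta)$. By scaling, $\norm{\mathcal Ew-w(0)}_\infty\le Cr\operatorname{Lip}(w)$.

The Lipschitz constant of $z\mapsto\cI\bW(z,\bar z)$ is $O(r)$. Hence, for small $r$, the map
\[
\bW\longmapsto\cI\bW+\mathcal E\big[W(z)-\cI\bW(z,\bar z)\big]
\]
preserves a fixed small ball about $W(0)$ and contracts it with constant $O(r^2)$. For its fixed point, $\bW(z,\bar z)$ solves \eqref{eq:conformal} and equals $W$ on $\partial\DD_r^+$. The maximum principle bounds the supremum of their difference by $Cr^2$ times itself, so $\bW(z,\bar z)=W(z)$. We have obtained
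\begin{equation}\label{eq:goursat}
\bW(z,\zeta)=W(0)+a(z)+b(\zeta)+\cI\bW(z,\zeta),\qquad a(0)=b(0)=0,
\end{equation}
and therefore
\begin{equation}\label{eq:derivs}
\bW_z=a'(z)+f'(z)\int_0^\zeta g'(t)\cF(z,t)\,dt,\qquad
\bW_\zeta=b'(\zeta)+g'(\zeta)\int_0^zf'(s)\cF(s,\zeta)\,ds .
\end{equation}
Taking $\zeta=\bar z$ shows that $a'\in\cA(\DD_r^+)$ and $b'\in\cA(\DD_r^-)$. We write $\bW=(\bU,\bP)$, and use the subscripts $U$, $P$, $p$ for components of $a$ and $b$.

\emph{Step 2: the order of vanishing.} By (U2) and evenness,
\[
P=\xi(z^k+\bar z^k)+o(|z|^k)
\]
for some $k\ge0$ and $\xi\in\C^2\setminus\{0\}$. Since $p=0$ on the real axis, $\xi=(0,\xi_2)^\top$. Multiplying $P$ by a constant, we assume $\frac14M_{12}(0,U(0))\xi_2=1$.

Let $\varrho=|z|+|\zeta|$. Suppose that $k\ge1$ and $\bP=O(\varrho^j)$. Then \eqref{eq:derivs} at $\zeta=\bar z$ gives
\[
a_P'(z)=k\xi z^{k-1}+o(|z|^{k-1})+O(|z|^{j+1}),
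\]
and likewise for $b_P'$. By \eqref{eq:goursat}, $\bP=O(\varrho^{\min\{k,j+2\}})$. Iterating from $j=0$ gives $\bP=O(\varrho^k)$.

Let $J(z)$ be the matrix that leaves the $U$-components unchanged and multiplies the $P$-components by $z^{\max\{k-1,0\}}$. For every $k\ge0$ we can now write
\[
a'=J\ba,\quad b'=J\bb,\qquad\ba\in\cA(\DD_r^+),\quad\bb\in\cA(\DD_r^-).
\]
If $k\ge1$, then $\ba_P(0)=\bb_P(0)=k\xi$. Together with the Neumann condition $a'(0)=b'(0)$, this gives $\ba(0)=\bb(0)$ in all cases. Let $K(z,\zeta)$ be the $p$-component of $\cF(z,\zeta)$, that is, the first row of $\frac14M$ applied to $\bP$. By our normalization,
\begin{equation}\label{eq:K}
K=z^k+\zeta^k+o(\varrho^k),\qquad K_\zeta=k\zeta^{k-1}+o(\varrho^{k-1}).
\end{equation}
For $k=0$ the second formula holds because $K_\zeta$ is bounded.

\emph{Step 3: the boundary conditions.} For real $z=\zeta$, the Neumann condition $\bW_z=\bW_\zeta$ reads
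\begin{equation}\label{eq:neumann}
a'(z)=b'(z)+g'(z)\int_0^zf'(s)\cF(s,z)\,ds-f'(z)\int_0^zg'(t)\cF(z,t)\,dt .
\end{equation}
Put $\beta=-b_p'/g'\in\cA(\DD_r^-)$. Since $\nabla p=0$ on the real axis, \eqref{eq:derivs} gives $\beta(z)=\int_0^zf'(s)K(s,z)\,ds$ for real $z$. Thus $\beta$ is $C^1$ on the diameter, where
\begin{equation}\label{eq:extra}
\beta'(z)=f'(z)K(z,z)+\int_0^zf'(s)K_\zeta(s,z)\,ds .
\end{equation}

We claim that $z^{-k}\beta'\in\cA(\DD_{r/4}^-)$. On $\DD_{r/2}^-$, the horizontal difference quotients of $\beta$ converge uniformly on the diameter and locally uniformly below it, and they are $O(1/|\im z|)$. After multiplication by $(z^2-r^2/4)^2$ they converge uniformly on $\partial\DD_{r/2}^-$, hence on $\DD_{r/2}^-$. So $\beta'\in\cA(\DD_{r/4}^-)$. By \eqref{eq:K} and \eqref{eq:extra}, $z^{-k}\beta'(z)\to(k+2)f'(0)$ as $z\to0$ along the real axis. In the half-disc this function is $O(|z|^{-k})$. It is therefore bounded, by the Phragm\'en-Lindel\"of principle, and continuous at $0$, by Lindel\"of's theorem. This proves the claim.

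\emph{Step 4: reflection.} The functions $g,b,\beta$ are known on the lower half-disc. We now regard \eqref{eq:goursat}, \eqref{eq:neumann} and \eqref{eq:extra} as equations for $f$ and $a$ on a set $E$, which is either $\DD_\rho^-$ or $[-\rho,\rho]$. Let $R=1+|f'(0)|+\sup_{\DD_{r/4}^-}|z^{-k}\beta'|$. For $\delta\in(0,1)$ define
\[
\mathcal B=\{(\varphi,\ba):\ \varphi,\ba\in\cA(E),\ \norm\varphi_\infty\le R,\ \norm{\ba-\bb(0)}_\infty\le\delta\}.
\]
Below, constants are independent of $\rho$ and $\delta$, and $o(1)$ refers to $\rho\to0$.

Given $(\varphi,\ba)\in\mathcal B$, put $f=\int_0^z\varphi$ and $a=\int_0^zJ\ba$. For small $\rho$, equation \eqref{eq:goursat} has a unique solution on $E\times E$ with values near $W(0)$, by contraction. Its $P$-part is a linear equation for $\bP$, whose integral operator has norm $O(\rho^2)$ for the weighted norm $\sup|\bP|/\varrho^k$. Hence
\begin{equation}\label{eq:bounds}
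\begin{aligned}
\bU&=U(0)+O(\varrho),&\bP&=P(0)+a_P(z)+b_P(\zeta)+O(\varrho^{k+2}),\\
\bU_\zeta&=b_U'(\zeta)+O(\varrho),\qquad&\bP_\zeta&=b_P'(\zeta)+O(\varrho^{k+1}).
\end{aligned}
\end{equation}
Consider a second element $(\tilde\varphi,\tilde\ba)$, and put $d_1=\norm{\varphi-\tilde\varphi}_\infty$ and $d_2=\norm{\ba-\tilde\ba}_\infty$. Subtracting the two equations shows that each remainder $O(\varrho^j)$ in \eqref{eq:bounds} changes by at most $C(d_1+d_2)\varrho^j$. It follows that
\begin{equation}\label{eq:Kbounds}
\begin{aligned}
|K-z^k-\zeta^k|&\le C(\delta+o(1))\varrho^k,\qquad&|K-\tilde K|&\le C(\rho d_1+d_2)\varrho^k,\\
|K_\zeta-k\zeta^{k-1}|&\le o(1)\varrho^{k-1},&|K_\zeta-\tilde K_\zeta|&\le C(d_1+d_2)\varrho^{k}.
\end{aligned}
\end{equation}

Multiplying \eqref{eq:neumann} by $J^{-1}$ and \eqref{eq:extra} by $z^{-k}$, we obtain
\begin{equation}\label{eq:fixed}
\ba=\bb+\mathcal S(\varphi,\ba),\qquad\mathcal L\varphi=z^{-k}\beta'-\mathcal R(\varphi,\ba).
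\end{equation}
Here $\mathcal S$ is $J^{-1}$ times the two integral terms of \eqref{eq:neumann}, and
\begin{align*}
\mathcal L\varphi(z)&=2\varphi(z)+k\int_0^1\varphi(tz)\,dt,\\
\mathcal R(\varphi,\ba)(z)&=z^{-k}\Big[\varphi(z)\big(K(z,z)-2z^k\big)+\int_0^z\varphi(s)\big(K_\zeta(s,z)-kz^{k-1}\big)\,ds\Big].
\end{align*}
By \eqref{eq:bounds}, both $\mathcal S$ and $\mathcal R$ have limits at $z=0$, so they take values in $\cA(E)$. The size and the Lipschitz constant of $\mathcal S$ are $O(\rho)$. By \eqref{eq:Kbounds},
\[
\norm{\mathcal R}_\infty\le C_1(\delta+o(1)),\qquad
\norm{\mathcal R-\tilde{\mathcal R}}_\infty\le C_1(\delta+o(1))d_1+C_1d_2 .
\]
The operator $\mathcal L$ is invertible for every order of vanishing $k$:
\[
\mathcal L^{-1}\psi(z)=\frac12\psi(z)-\frac k4\int_0^1t^{k/2}\psi(tz)\,dt,\qquad\norm{\mathcal L^{-1}}\le1 .
\]
Indeed, the formula is immediate for monomials, and polynomials are dense in $\cA(E)$.

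Choose $\delta$ small, and then $\rho$ small. The map
\[
(\varphi,\ba)\longmapsto\big(\mathcal L^{-1}(z^{-k}\beta'-\mathcal R),\ \bb+\mathcal S\big)
\]
then preserves $\mathcal B$ and is a contraction for the distance $d_1+4C_1d_2$. So \eqref{eq:fixed} has exactly one solution in $\mathcal B$, for each of the two choices of $E$.

The solution on $\DD_\rho^-$ restricts to the solution on $[-\rho,\rho]$. By Step~3, for small $\rho$ the latter is the original pair $(f',\ba)$. Hence the original $f'$ has a continuous extension to the lower half-disc that is holomorphic in its interior. By Morera's theorem, $f$ is holomorphic near $0$. Since $f'(0)\ne0$, the boundary is an analytic arc there.
\end{proof}

\subsection{The Fattorini-Hautus condition and the feedback}

\begin{proposition}[Unique continuation from one component]\label{prop:UC}
Assume {\rm(H1)} or {\rm(H2)}. Let $P=(p,q)^\top\in H^1(\Om;\C^2)$ satisfy $|\Delta P|\le C|P|$ in $\Om$. Suppose that near each point of $\Gamma$ it is part of a solution of a system \eqref{eq:UP}, with $M_{12}(x,U(x))\ne0$ at that point. If $p=0$ on $\Gamma$, then $P\equiv0$.
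\end{proposition}

\begin{proof}
Under (H1), Theorem~\ref{thm:planar} shows that $P$ vanishes near a point of $\Gamma\cap\Sigma$, and (U1) gives $P\equiv0$.

Assume (H2) and $P\not\equiv0$. By elliptic regularity, $U$ and $P$ are smooth up to $\Gamma$. If $x_0\in\Gamma$ and $q(x_0)\ne0$, multiply $P$ by a constant so that $M_{12}q=1$ at $x_0$. Theorem~\ref{thm:hodograph}, applied to the time-independent function $W=(\re p,\im p,\re q,\im q,U)$, gives $x_0\notin\Sigma$. Thus $q=0$ on $\Gamma\cap\Sigma$.

Suppose that $q|_\Gamma$ vanishes to infinite order at some point. Then all Cauchy data of $P$ do, and the equation shows, by induction on the number of normal derivatives, that all derivatives of $P$ vanish there. Even reflection in boundary normal coordinates produces a Lipschitz metric to which (U1) applies. This gives $P\equiv0$, a contradiction.

Every zero of $q|_\Gamma$ therefore has finite order. In a chart of $\Gamma$, it lies in a set $\{w=0,\ \nabla w\ne0\}$, where $w$ is a derivative, possibly of order zero, of $\re q$ or $\im q$. These sets form a countable family of manifolds of dimension $d-2$. This contradicts (H2).
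\end{proof}

The off-diagonal entries of \eqref{eq:jacobian} do not vanish on $\overline\Om$, by Lemma~\ref{lem:positive}. We may therefore apply Proposition~\ref{prop:UC} with $U=\oU$ and $M=D^{-1}(\lambda-F'(U)^\top)$, exchanging the two components if the control acts on $v$. Under the assumptions of Theorem~\ref{thm:main} we obtain, for every $\lambda\in\C$,
\begin{equation}\label{eq:hautus}
\cG^*P=\lambda P\ \text{ and }\ e\cdot P=0\text{ on }\Gamma\quad\Longrightarrow\quad P=0 .
\end{equation}

\begin{theorem}[Linear stabilization]\label{thm:linear}
Under the assumptions of Theorem~\ref{thm:main}, there is a feedback of the form \eqref{eq:feedback} for which the linearization of \eqref{eq:perturb} generates a semigroup $S(t)$ on $L^2(\Om)^2$ satisfying
\[
\norm{S(t)Y_0}_\infty\le Ce^{-2\gamma t}\norm{Y_0}_\infty,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
The operator $\cG$ is sectorial with compact resolvent, so it has finitely many eigenvalues with $\re\lambda\ge-3\gamma$. Let $\Pi$ be the corresponding Riesz projection. Choose a real basis $\zeta_1,\dots,\zeta_m$ of the range of $\Pi^*$, and define
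\[
\cG^*\zeta_i=\sum_l\mathsf G_{il}\zeta_l,\qquad\psi_j=e\cdot\zeta_j|_\Gamma,\qquad\mathsf B_{ij}=\int_\Gamma\psi_i\psi_j .
\]
If $h=\sum_ja_j\psi_j$, the coordinates $X_i=\ip Y{\zeta_i}$ of a solution of the linearized system satisfy $X'=\mathsf GX+\mathsf Ba$.

Suppose $w^\top\mathsf G=\lambda w^\top$ and $w^\top\mathsf B=0$. Then $P=\sum w_i\zeta_i$ satisfies $\cG^*P=\lambda P$ and $\int_\Gamma|e\cdot P|^2=w^\top\mathsf B\bar w=0$. By \eqref{eq:hautus}, $w=0$. The pair $(\mathsf G,\mathsf B)$ is thus controllable, and there is a real matrix $\mathsf K$ such that the spectrum of $\mathsf G+\mathsf B\mathsf K$ lies in $\{\re\lambda<-3\gamma\}$. We take $a=\mathsf KX$.

This feedback changes the form of $\cG$ on $H^1(\Om)^2$ by a term bounded by $C\norm Y_2\norm Z_{H^1}$. The closed-loop operator therefore generates an analytic semigroup and has compact resolvent. Let $Y$ satisfy its eigenvalue equation with $\re\lambda\ge-3\gamma$. Then $\lambda X=(\mathsf G+\mathsf B\mathsf K)X$, so $X=0$, which means $\Pi Y=0$. The feedback then vanishes, so $\cG Y=\lambda Y$ and $Y=\Pi Y=0$. Hence $\norm{S(t)}_{L^2\to L^2}\le Ce^{-2\gamma t}$. Since $\norm{h(t)}_\infty\le C\norm{Y(t)}_2$, the result follows by applying \eqref{eq:Linfty} on $[0,1]$ and on the intervals $[t-1,t]$.
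\end{proof}

\section{Nonlinear stabilization}\label{sec:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The closed-loop system is equivalent to
\[
Y(t)=S(t)Y_0+\int_0^tS(t-s)\cN(Y(s))\,ds .
\]
Consider the functions $Y\in C([0,\infty);L^2(\Om)^2)$ with $\sup_te^{\gamma t}\norm{Y(t)}_\infty\le R$, where $R\le1$. By Theorem~\ref{thm:linear} and \eqref{eq:N}, the right-hand side has weighted norm at most $C\norm{Y_0}_\infty+CR^2$, and Lipschitz constant at most $CR$. For $R=2C\norm{Y_0}_\infty$ small enough it is a contraction of this set. This gives existence and \eqref{eq:decay}. Uniqueness among bounded solutions follows from Gronwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Let $\mathcal K$ be the closure of $\{\oU(n+\cdot):n\ge0\}$ in $C([0,1]\times\overline\Om)^2$. By parabolic regularity, $\mathcal K$ is compact, and each $V\in\mathcal K$ is a positive solution of the uncontrolled system, smooth for $0<t<1$. Write the solution of the system linearized at $V$ as
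\[
Y(\tfrac12)=S_VY(0)+C_Vh .
\]
The operator $S_V$ is compact on $L^2(\Om)^2$. Both $S_V$ and $C_V:L^\infty\to L^2$ depend continuously on $V$ in operator norm. Let $\mathcal U$ be the span of the products $\theta(t)\psi(x)$ with $\theta\in C_c^\infty(0,\frac12)$ and $\psi\in C_c^\infty(\Gamma)$.

We claim that $C_V\mathcal U$ is dense. A vector orthogonal to it is the final value of a solution of
\[
-\partial_tP=D\Delta P+F'(V)^\top P,\qquad\partial_\nu P=0,
\]
whose component $p=e\cdot P$ vanishes on $(0,\frac12)\times\Gamma$. This solution is smooth for $0<t<\frac12$. Let $q$ be its other component, and apply Theorem~\ref{thm:hodograph} to $W=(p,q,V)$. On $\Gamma$, the function $G_1$ is a nonzero multiple of $q$. Since $\Gamma\subset\Sigma$, we get $q=0$ on $(0,\frac12)\times\Gamma$. All Cauchy data of $P$ now vanish there. Extending $P$ by zero across $\Gamma$ and using (U3), we find $P\equiv0$. This proves the claim.

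Let $\epsilon>0$. Approximate $-S_V$ by an operator of finite rank, and approximate a basis of its range by elements of $C_V\mathcal U$. This produces a finite-rank operator $K_V:L^2(\Om)^2\to\mathcal U$ with $\norm{S_V+C_VK_V}<\epsilon$. The same $K_V$ works in a neighborhood of $V$, so finitely many such operators suffice for all of $\mathcal K$. Together they involve finitely many profiles $\psi_j$.

On $[n,n+\frac12]$ use the control obtained by applying to $Y(n)$ an operator that works for $\oU(n+\cdot)$. On $[n+\frac12,n+1]$ use $h=0$. By \eqref{eq:Linfty}, the linearized solution satisfies $\norm{Y(n+1)}_\infty\le C_0\epsilon\norm{Y(n)}_\infty$, with $C_0$ independent of $\epsilon$ and $n$. Take $\epsilon=e^{-\gamma}/(2C_0)$.

By \eqref{eq:Linfty} and \eqref{eq:N}, if $\norm{Y(n)}_\infty$ is small, the nonlinear solution exists on $[n,n+1]$, is $O(\norm{Y(n)}_\infty)$ there, and differs from the linearized one by $O(\norm{Y(n)}_\infty^2)$. These bounds are uniform in $n$. Hence $\norm{Y(n+1)}_\infty\le e^{-\gamma}\norm{Y(n)}_\infty$, and the theorem follows by induction.
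\end{proof}

\section{Failure of stabilization on a ball}\label{sec:ball}

\subsection{An unobservable unstable mode}
Let $\BB$ be the unit ball of $\R^d$. Let $\mu$ be the first positive Neumann eigenvalue of $-\Delta$ with a radial eigenfunction $\phi$, normalized by $\phi=1$ on $\partial\BB$. The derivative $\phi'(r)$ is a multiple of $r^{1-d/2}J_{d/2}(\sqrt\mu\,r)$ and has no zero in $(0,1)$, while $\phi''(1)=-\mu$. Hence
\begin{equation}\label{eq:phi}
\phi<1\text{ in }\BB,\qquad1-\phi=\tfrac\mu2(1-r)^2+O((1-r)^3).
\end{equation}
Fix $\lambda>0$ such that neither $\lambda/2$ nor $\lambda/2+\mu$ is a Neumann eigenvalue of $-\Delta$ in $\BB$. For small $\varepsilon>0$ set
\begin{gather*}
m_1=\varepsilon(\lambda+\mu),\qquad m_2=\varepsilon\lambda,\\
\alpha=\tfrac12(1-m_1)(1-m_2),\qquad\beta=1-\tfrac12(1+m_1)(1+m_2),\\
\ov=\frac\beta{\alpha+\beta},\qquad\ou=\alpha\ov,\qquad A=\alpha\ov^2,\qquad B=\beta A .
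\end{gather*}
Then $\ou\,\ov=A$ and $\ou^2\ov=B(1-\ov)$, so $\oU=(\ou,\ov)^\top$ is a positive steady state. As $\varepsilon\to0$, the pair $(A,B)$ tends to $(\frac18,\frac1{16})$. We take for $\Om$ the ball of radius $(\varepsilon A)^{-1/2}$.

Rescale space and time parabolically so that $\Om$ becomes $\BB$. In this section we write $u=\ou(1+y)$, $v=\ov(1+z)$ and $Y=(y,z)^\top$. The system becomes
\begin{equation}\label{eq:scaled}
\partial_tY=\Delta Y+MY+\frac N\varepsilon\binom1{-\alpha},\qquad\partial_\nu z=0,
\end{equation}
where
\[
M=\frac1\varepsilon\begin{pmatrix}1&1\\-2\alpha&-\alpha-\beta\end{pmatrix},\qquad N=(y+z)^2-z^2+y^2z .
\]
Since $\alpha+\beta=1-m_1-m_2$ and $\alpha-\beta=m_1m_2$, the eigenvalues of $M$ are $m_1/\varepsilon=\lambda+\mu$ and $m_2/\varepsilon=\lambda$. The corresponding eigenvectors of $M^\top$ are $\xi_i=(1,\frac{1-m_i}{2\alpha})^\top$. Thus
\[
P=\phi\,\xi_1-\xi_2\qquad\text{satisfies}\qquad\Delta P+M^\top P=\lambda P,\quad\partial_\nu P=0 .
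\]
Its first component $\phi-1$ belongs to $H^2_0(\BB)$. We may therefore test \eqref{eq:scaled} with $P$ without any boundary condition on $y$. Since $\xi_i\cdot(1,-\alpha)^\top=(1+m_i)/2$, we obtain
\begin{equation}\label{eq:drift}
\frac d{dt}\ip YP=\lambda\ip YP+\frac\mu2\int_\BB\Big(1-\frac\omega\varepsilon\Big)N\,dx,\qquad
\omega=\frac{1+m_1}\mu(1-\phi).
\end{equation}
The quadratic part of the integral is the Hermitian form
\[
Q(Y)=\int_\BB\Big(1-\frac\omega\varepsilon\Big)\big(|y+z|^2-|z|^2\big)\,dx .
\]
Both factors of the integrand can change sign. We show that $Q$ is nevertheless coercive on the linear response to any boundary input, at the relevant frequencies.

\subsection{The sign of the quadratic drift}

\begin{lemma}\label{lem:coercive}
For every sufficiently small $\varepsilon>0$ there is $c>0$ with the following property. If $\re s=\lambda/2$ and $Y\in L^2(\BB;\C^2)$ satisfies $sY=\Delta Y+MY$ in distributions, with $z$ in the domain of $\Delta_N$, then $Q(Y)\ge c\norm Y_2^2$.
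\end{lemma}

\begin{proof}
Put $\eta=y+z$, $\theta=-\varepsilon z$, $\kappa=\lambda(\lambda+\mu)$ and $s=\lambda/2+i\tau$. The equations become
\begin{equation}\label{eq:eta}
(s-\Delta)\eta=(2\lambda+\mu-\varepsilon\kappa)\eta-\kappa\theta,\qquad
(s-\Delta)\theta=2\alpha\eta+\varepsilon\kappa\theta,\qquad\partial_\nu\theta=0 .
\end{equation}
The coupling matrix is continuous up to $\varepsilon=0$, where $2\alpha=1$, and its eigenvalues are always $\lambda$ and $\lambda+\mu$. Moreover
\begin{gather*}
Q=I_0-\varepsilon^{-1}I_1-\varepsilon^{-2}I_2+\varepsilon^{-3}I_3,\\
I_0=\int|\eta|^2,\quad I_1=\int\omega|\eta|^2,\quad I_2=\int|\theta|^2,\quad I_3=\int\omega|\theta|^2 .
\end{gather*}
It suffices to prove $Q\ge c(I_0+I_2)$.

Since $\omega$ is radial, we may assume that $(\eta,\theta)$ is a radial profile times one normalized spherical harmonic, with angular eigenvalue $L\ge0$. For $d=1$ this means splitting into even and odd parts, with $L=0$. The profile solves a linear differential system that is regular at $r=1$, so the solution is smooth on $\overline\BB$. By the choice of $\lambda$, the number $s$ is not an eigenvalue of \eqref{eq:eta} with Neumann conditions on both components. The profile is therefore determined by $\partial_r\eta(1)$, and depends continuously on $(\tau,\varepsilon)$ for $\varepsilon\ge0$. We assume it is nonzero, and set $\Lambda=|L+i\tau|^{1/2}$.

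\emph{High frequencies.} We claim that there are $\Lambda_0,\varepsilon_0>0$ such that
\begin{equation}\label{eq:ratios}
I_1\le\tfrac12I_0^{2/3}I_3^{1/3},\qquad I_2\le\tfrac98I_0^{1/3}I_3^{2/3}\qquad\text{if }\Lambda\ge\Lambda_0,\ \varepsilon\le\varepsilon_0 .
\end{equation}
Otherwise \eqref{eq:ratios} fails along a sequence with $\Lambda\to\infty$, $\varepsilon\to0$ and $(L+i\tau)/\Lambda^2\to k^2$, where $|k|=1$ and $|\arg k|\le\pi/4$. Use the variable $x=\Lambda(1-r)$, put $\Theta=\Lambda^2\theta$, and normalize the profile by $\eta_x(0)=-1$. With
\[
\mathcal D=-r^{1-d}\partial_x\,r^{d-1}\partial_x+\Lambda^{-2}(L/r^2+i\tau),
\]
we have
\[
\mathcal D\eta=O(\Lambda^{-2})(|\eta|+|\Theta|),\qquad
\mathcal D\Theta=2\alpha\eta+O(\Lambda^{-2})|\Theta|,\qquad\Theta_x(0)=0 .
\]
Multiply these equations by $e^{x/2}r^{d-1}\bar\eta$ and $e^{x/2}r^{d-1}\bar\Theta$ respectively, and integrate. In each identity add the real part and $\operatorname{sgn}\tau$ times the imaginary part. Since $\Lambda^{-2}(L/r^2+|\tau|)\ge1$, the trace inequality gives
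\[
\int_0^\Lambda\big(|\eta_x|^2+|\eta|^2+|\Theta_x|^2+|\Theta|^2\big)e^{x/2}r^{d-1}\,dx\le C .
\]
The profiles therefore converge locally uniformly to the decaying solution of $-\eta''+k^2\eta=0$, $-\Theta''+k^2\Theta=\eta$, $\eta'(0)=-1$, $\Theta'(0)=0$. This solution is
\[
\eta=\frac{e^{-kx}}k,\qquad\Theta=\frac{(1+kx)e^{-kx}}{2k^3}.
\]
By \eqref{eq:phi}, $\Lambda^2\omega\le Cx^2$ and $\Lambda^2\omega\to x^2/2$. The weighted bound controls the tails, so we may pass to the limit in the four integrals. Put $b=(2\re k)^2\in[2,4]$, so that $|1+kx|^2=1+\sqrt b\,x+x^2$. We find
\[
\sqrt b\,\big(\Lambda I_0,\ \Lambda^3I_1,\ \Lambda^5I_2,\ \Lambda^7I_3\big)\longrightarrow
\Big(1,\ \frac1b,\ \frac{b+1}{2b},\ \frac{b+3}{b^2}\Big).
\]
Consequently
\[
\frac{I_1^3}{I_0^2I_3}\to\frac1{b(b+3)}\le\frac1{10}<\Big(\frac12\Big)^3,\qquad
\frac{I_2^3}{I_0I_3^2}\to\frac{b(b+1)^3}{8(b+3)^2}\le\frac{125}{98}<\Big(\frac98\Big)^3 .
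\]
This contradiction proves \eqref{eq:ratios}. Young's inequality now gives
\[
\varepsilon^{-1}I_1\le\tfrac13I_0+\tfrac16\varepsilon^{-3}I_3,\qquad
\varepsilon^{-2}I_2\le\tfrac38I_0+\tfrac34\varepsilon^{-3}I_3 .
\]
Hence $Q\ge\frac1{12}(I_0+\varepsilon^{-3}I_3)\ge c(I_0+I_2)$.

\emph{Low frequencies.} The parameters $(L,\tau,\varepsilon)$ with $\Lambda\le\Lambda_0$ and $0\le\varepsilon\le\varepsilon_0$ form a compact set. For each of them $I_3>0$, because $\omega>0$ in $\BB$ and $\theta\equiv0$ would force $\eta\equiv0$. Thus $I_0+I_1+I_2\le CI_3$ uniformly on this set, and
\[
Q\ge I_0+(\varepsilon^{-3}-C\varepsilon^{-2})I_3\ge c(I_0+I_2)
\]
for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Fix $\varepsilon$ as in Lemma~\ref{lem:coercive}. Let $Y$ solve \eqref{eq:scaled} with $\norm{Y(t)}_\infty\le\delta\le1$ for all $t$, and put $E=\int_0^\infty e^{-\lambda t}\norm{Y(t)}_2^2\,dt$. Since $\ip YP$ is bounded and $\lambda>0$, integrating \eqref{eq:drift} against $e^{-\lambda t}$ gives
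\begin{equation}\label{eq:integrated}
-\ip{Y(0)}P\ge\frac\mu2\int_0^\infty e^{-\lambda t}Q(Y(t))\,dt-C\delta E .
\end{equation}
Let hats denote Laplace transforms in time, evaluated at $s=\lambda/2+i\tau$, and set
\[
Z(s)=(s-\Delta_N-M)^{-1}\Big(Y(0)+\frac{\widehat N(s)}\varepsilon\binom1{-\alpha}\Big).
\]
The matrix $M$ is diagonalizable, and the line $\re s=\lambda/2$ avoids the real spectrum of $\Delta_N+M$. Therefore
\[
\norm{Z(s)}_2\le\frac C{1+|\tau|}\big(\norm{Y(0)}_2+\norm{\widehat N(s)}_2\big).
\]
The component $z$ solves a Neumann heat equation with bounded source, so $\widehat z(s)$ lies in the domain of $\Delta_N$. Thus Lemma~\ref{lem:coercive} applies to $\widehat Y(s)-Z(s)$. Since $Q$ is bounded on $L^2$, we get $Q(\widehat Y)\ge c'\norm{\widehat Y}_2^2-C\norm Z_2^2$ for some $c'>0$. Integrate in $\tau$, and use Plancherel's theorem and $|N|\le C\delta|Y|$:
\[
\int_0^\infty e^{-\lambda t}Q(Y(t))\,dt\ge(c'-C\delta^2)E-C\norm{Y(0)}_2^2 .
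\]
For small $\delta$, this and \eqref{eq:integrated} yield $\ip{Y(0)}P\le C\norm{Y(0)}_2^2$. Undoing the scaling gives the stated inequality, with $\Phi$ the rescaled function $\operatorname{diag}(1/\ou,1/\ov)P$. The initial datum $\oU+\rho\Phi$ violates it for all small $\rho>0$.
\end{proof}

\section{Consequences and special cases}\label{sec:consequences}

For linear systems in the plane, our condition on $\Gamma$ is exact.

\begin{proposition}\label{prop:iff}
Let $\Om\subset\R^2$ have $C^\infty$ boundary, and fix $D$. The following are equivalent.
\begin{enumerate}
\item $\Gamma\cap\Sigma\ne\varnothing$.
\item For every $M\in L^\infty(\Om;\R^{2\times2})$ that extends analytically across each point of $\Gamma$ and has $M_{21}\neq0$ everywhere on $\Gamma$, the system
\[
\partial_tY=D\Delta Y+M(x)Y,\qquad D\partial_\nu Y=\mathds 1_\Gamma h\,(1,0)^\top
\]
is stabilizable at every exponential rate by a finite-dimensional feedback.
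\end{enumerate}
\end{proposition}

\begin{proof}
If (1) holds, Proposition~\ref{prop:UC} with $U\equiv0$ gives the Fattorini-Hautus condition, and the proof of Theorem~\ref{thm:linear} applies.

Suppose that $\Gamma$ is analytic. Choose $p\in C^\infty(\overline\Om)$ equal to $\operatorname{dist}(x,\partial\Om)^2$ near $\partial\Om$. Let $M_{21}=-D_u\Delta p$, and let the other entries of $M$ be zero. Then $M$ is analytic across $\Gamma$, and $M_{21}=-2D_u$ there. The function $P=(p,1)^\top$ satisfies $D\Delta P+M^\top P=0$, with $\partial_\nu P=0$ and $p=0$ on $\partial\Om$. Hence $\ip{Y(t)}P$ is constant for every control, and (2) fails.
\end{proof}

\begin{remark}[Identification of patterns]
Under {\rm(H1)} or {\rm(H2)}, two nontrivial steady states of the same system coincide as soon as one species has the same trace on $\Gamma$ in both. Indeed,
\[
u_1^2v_1-u_2^2v_2=(u_1+u_2)v_2\,(u_1-u_2)+u_1^2\,(v_1-v_2).
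\]
Their difference thus solves a system \eqref{eq:UP} with $U=(u_1,v_1,u_2,v_2)$ and nonvanishing off-diagonal coefficients, and Proposition~\ref{prop:UC} applies.
\end{remark}

\begin{remark}[Deforming the ball]
Let $d\ge2$. Replace the sphere in Theorem~\ref{thm:ball} by the radial graph of a smooth, nowhere analytic function that is arbitrarily close to its radius in $C^\infty$. The same constant steady state is then stabilizable at every rate from every open part of the boundary, by Theorem~\ref{thm:main}. The constants $\rho$ and $C$ depend on the deformation.
\end{remark}

\begin{remark}[Control of the second species]
On the ball of Theorem~\ref{thm:ball}, estimate \eqref{eq:decay} is also impossible when the control acts on $v$. Normalize $\xi_1$ and $\xi_2$ to have second component $1$, and put $P=\phi\xi_1-\xi_2$. Then $\frac d{dt}\ip YP=\lambda\ip YP+O(\norm Y_\infty^2)$ for small $Y$, whatever the control. Estimate \eqref{eq:decay} would give $|\ip{Y(0)}P|\le C\norm{Y(0)}_\infty^2$ for all small data, which is false.
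\end{remark}

\section{Conclusion}\label{sec:conclusion}

The interior stabilization theorem of \cite{PB26} has a boundary counterpart for all positive parameters and all nontrivial steady states, provided that the controlled part of the boundary is non-analytic in the sense of (H1) or (H2). In the plane one non-analytic point is enough. It has no counterpart valid on all smooth domains, since on a suitable ball a quadratic drift defeats every boundary control on $u$.

Our stabilization results are local, and we do not claim exact controllability. For $d\ge3$ we do not know whether a single non-analytic point suffices; this would follow from an analogue of Theorem~\ref{thm:planar} at the zeros of $q$. On analytic boundaries, it remains to determine which failures of the Fattorini-Hautus condition can be overcome by nonlinear feedback.

\end{document}
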